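# On Boundary Perturbations That Make the Capacity-Achieving Prior Discrete in Every Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the cardinality of the capacity-achieving input of the Gaussian channel in $\mathbb R^n$, $n\ge2$, under a support constraint. This input is also the least favorable prior for the minimum mean square error (MMSE) averaged over the signal-to-noise ratio (SNR). It is shown that every convex body with smooth boundary has arbitrarily $C^1$-small perturbations, not necessarily convex, whose optimal input has finitely many mass points. Finiteness then persists under all sufficiently $C^2$-small further perturbations. For a ball of any radius, the perturbations can be taken $C^\infty$-small, and hence convex. Thus all the concentric spheres of the classical solution can be broken into finitely many points by acting on the boundary alone.**

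## I. Introduction

Let $Z\sim\mathcal N(0,I_n)$ and let $\mathsf S\subset\mathbb R^n$ be compact. We consider

$$\max_{X\in\mathsf S} I(X;X+Z)=\max_{X\in\mathsf S}\frac12\int_0^1\mathrm{mmse}(X|\sqrt\gamma X+Z)\,d\gamma, \tag{1}$$

where the equality is the I-MMSE relationship [2]. The maximizer is therefore a least favorable prior in the sense of [1], for the observation $(U,\sqrt UX+Z)$ with $U$ uniform on $[0,1]$.

Dytso, Bustin, Poor and Shamai [1] showed, under regularity conditions, that least favorable priors live on nowhere dense null sets. They also asked about cardinality. For a ball the support is a union of spheres, so the scalar finiteness theorem cannot extend to all sets.

We show that, for problem (1), finiteness can be restored near every smooth convex body, in every dimension and at every amplitude, and that it is then stable. The difficulty lies in the interior. A perturbation of the boundary acts there only indirectly, and the interior mass can rearrange itself in response.

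### A. Past Work

Scalar finiteness is due to Ghosh [3] for the MMSE and to Smith [4] for capacity. The spherical solution for a ball appears in [5], [6]. For general vector constraints, the support is known to be sparse [7] and to lie in lower-dimensional submanifolds [8]. Neither conclusion excludes curves. The failure of the identity theorem in several variables is identified as the obstacle in [9, Remark 2].

Small ellipses are treated in [10], and recent lower bounds on numbers of atoms and shells appear in [11]. For $n\ge3$, we know of no earlier finiteness result at arbitrary amplitude for constraints that do not split into lower-dimensional ones. Finite Gaussian mixtures have finitely many critical points [12], [13]. Those results do not apply here, because our function is the Gaussian average of the logarithm of a possibly infinite mixture.

Several tools below are borrowed. Proposition 1 combines the heat-equation argument of Andreotti and Mayer for singular theta divisors [14] with Yomdin's quantitative form of Sard's theorem [15]. Organizing residues by nearest points follows Heckman and Opdam [16]. Lemma 2 uses the local maximum property studied in [17].

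### B. Outline and Paper Contributions

1. Section II reviews the optimality conditions.
2. Section III studies the information density on $\mathbb C^n$. Proposition 1 gives a lower bound for generic finite inputs. Theorem 1 shows that interior mass has an exponentially small relative effect in certain complex directions. Lemma 2 gives directions that no analytic curve can avoid.
3. Section IV realizes generic boundary masses by perturbing the constraint. It proves the main result, Theorem 2, and its specialization to the ball, Corollary 1.
4. Section V concludes the paper.

### C. Notation

- The product $x\cdot y$ is bilinear on $\mathbb C^n$, and $\phi(x)=(2\pi)^{-n/2}e^{-x\cdot x/2}$.
- We write $|F|_m(x)=\max_{|\alpha|\le m}|\partial^\alpha F(x)|$.
- The letter $c$ is a large scale parameter, and $C$ denotes constants independent of it.
- Measures are finite, compactly supported and, unless called signed, positive. They need not be normalized. Convergence is weak, with uniformly bounded supports.

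## II. The Optimality Conditions

For a measure $P\neq0$, put $d\mu(p)=e^{-\|p\|^2/2}dP(p)$ and

$$M_P(y)=\int e^{p\cdot y}d\mu(p),\qquad f_P=\phi*P=\phi M_P,\qquad L_P=\phi*\log M_P .$$

Up to an additive constant, the information density is the entire function

$$g_P(x)=-(\phi*\log f_P)(x)=\tfrac12x\cdot x+\tfrac n2\log(2\pi e)-L_P(x).$$

It depends continuously on $P$, locally uniformly on $\mathbb C^n$. Since $\nabla\log M_P$ is the conditional mean, for real $x$ we have

$$x-\nabla g_P(x)\in\operatorname{relint}\operatorname{conv}\operatorname{supp}P. \tag{2}$$

**Lemma 1.** *Let $\mathsf T$ be nonempty and compact, and let $\sigma$ be a measure, called the source. There is a unique measure $Q$ on $\mathsf T$ such that*

$$g_{\sigma+Q}\le0\ \text{ on }\mathsf T,\qquad g_{\sigma+Q}=0\ \text{ on }\operatorname{supp}Q. \tag{3}$$

*It is continuous in $\sigma$ and in $\mathsf T$ (Hausdorff metric). If $\sigma=0$, then $Q$ is a multiple of the capacity-achieving input for $\mathsf T$, and we call it optimal for $\mathsf T$.*

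*Proof:* The functional $\int(f-f\log f)$, with $f=f_{\sigma+Q}$, is continuous and strictly concave in $Q$. It tends to $-\infty$ as the mass of $Q$ grows. Its derivative in the direction $\delta_x$ is $g_{\sigma+Q}(x)$, so (3) characterizes its unique maximizer. Continuity follows from compactness and uniqueness. If $\sigma=0$ and $Q$ has mass $t$, the functional equals $t-t\log t$ plus $t$ times the output entropy of $Q/t$. ∎

Every support point of $Q$ in the interior of $\mathsf T$ belongs, with $P=\sigma+Q$, to the analytic set

$$\operatorname{Sing}(P)=\{x\in\mathbb C^n:\ g_P(x)=0,\ \nabla g_P(x)=0\}.$$

Our aim is to make this set discrete.

## III. Behavior of the Information Density at Complex Infinity

### A. Generic Finite Inputs

**Proposition 1.** *For Lebesgue almost all positions $p_1,\dots,p_N$ and positive weights $w_1,\dots,w_N$, the measure $\beta=\sum w_i\delta_{p_i}$ satisfies, for some $C$,*

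$$1+|g_\beta|_m(x)\le\|x\|^{Cm}|g_\beta|_1(x),\qquad \|x\|\ge C,\quad 1\le m\le\|x\|. \tag{4}$$

*Proof:* Let $q(z,s)$ be a polynomial of degree at most $c^3$. Suppose it is bounded by $e^{c^3}$ for $z\in\mathbb C^n$, $\|z\|\le c$, and $s$ in a fixed real interval. We claim that the set of $s$ for which

$$1+|q|^2+\|\nabla_zq\|^2\le\theta^2|\partial_sq|^2\quad\text{for some }\|z\|\le c \tag{5}$$

has measure at most $c^C\theta$, with $C=C(n)$.

In a fixed number of variables, cylindrical algebraic decomposition has complexity polynomial in the degree [18, Ch. 11]. We can therefore choose a solution $z(s)$ of (5) and divide the set into $c^C$ points and intervals with the following property. On each interval, the real and imaginary parts of every $z_j(s)$ and of $v(s)=q(z(s),s)$ are smooth and monotone. The chain rule and (5) give

$$1\le\theta\left(|v'|/\sqrt{1+|v|^2}+\|z'\|\right).$$

Integrating proves the claim.

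Now fix $\beta$, and replace $(p_i,\mu_i)$ by $(Ap_i,e^t\mu_i)$, where $A$ is invertible and $\mu_i=w_ie^{-\|p_i\|^2/2}$. The new information density is $F(A^Tx,A^TA,t)$, where

$$F(z,\Sigma,t)=\tfrac12z\cdot\Sigma^{-1}z+\tfrac n2\log(2\pi e)-t-(\phi_\Sigma*\log M_\beta)(z)$$

and $\phi_\Sigma$ is the Gaussian density of covariance $\Sigma$.

Restrict $(\Sigma,t)$ to a small real cube. The function $F$ is holomorphic on a much larger parameter polydisc and is bounded there by $e^{C(1+\|z\|^2)}$. For $\|z\|\le c$, its Taylor polynomial of degree $c^3$ thus approximates it, with all derivatives of order at most $c+2$, within $e^{-c^2}$.

Take $\theta=c^{-C'}$ with $C'$ large. Freezing the other parameters, apply the claim to the approximations of:

- $q=\theta^{-2}F$, with $s=t$; and
- $q=\partial_z^\alpha F$, $|\alpha|\le c$, with $s=\Sigma_{ij}$.

The exceptional measures are summable over $\alpha$ and over integers $c$. By the Borel–Cantelli lemma, for almost every $(\Sigma,t)$ none of these events occurs when $c$ is large.

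The first case then gives $|F|_1\ge c^{-C}$. By the heat equation, $\partial_{\Sigma_{ij}}F$ equals $\partial_i\partial_jF$, halved if $i=j$, plus a quadratic polynomial in $z$. The second case therefore gives

$$1+|F|_m\le c^C(1+|F|_{m-1}),\qquad 2\le m\le c.$$

Iterating proves (4) for almost every $(A,t)$. This holds for every $\beta$, and each $(A,t)$ acts as a diffeomorphism of the space of positions and weights. Fubini's theorem completes the proof. ∎

### B. The Effect of Interior Mass

Call $P$ *polytopal* if it consists of positive masses on a finite set $\mathcal A$ with full-dimensional convex hull, together with a measure supported in the interior of that hull.

For $\eta\in\mathbb R^n$, let $G(\eta)$ be the set of points of $\mathcal A$ that maximize $p\cdot\eta$. For $G\subset\mathcal A$, let $V_G$ be the span of the differences of its points. Write $v=v_G+v^G$ for the decomposition along $V_G$ and $V_G^\perp$, extended linearly to complex vectors.

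Given $x_0=a+ib$, define

$$\Phi(\eta)=\tfrac12\|b_{G(\eta)}\|^2-\tfrac12\|\eta-a\|^2 .$$

This function is upper semicontinuous, and so has a maximum $\Phi^*$. The set on which $G(\eta)=G$ is relatively open in $V_G^\perp$, so each maximizer has the form $\eta=a^G$ with $G=G(\eta)$. We call these sets $G$ the *leading faces*. Distinct leading faces have distinct $a_G$.

**Theorem 1.** *Let $P$ and $\beta$ be polytopal. Suppose that at $x_0$ their functions $\Phi$ have the same maximizers, all nonzero. Suppose also that they have the same leading faces, with the same masses, and that each leading face is linearly independent. Then there are $\kappa,C>0$ such that, whenever $c\to\infty$ and $x/c\to x_0$, eventually*

$$|g_P-g_\beta|_1(x)\le e^{-\kappa c}\left(1+|g_\beta|_{C\sqrt c}(x)\right). \tag{6}$$

*Proof:* Call a quantity *negligible* if it is $O(e^{(\Phi^*-\epsilon')c^2})$ along every such sequence, for a fixed $\epsilon'>0$. Write $\simeq$ for equality up to a negligible error. By Cauchy's estimates, the derivatives of order $O(\sqrt c)$ of a holomorphic negligible function of $x$ are negligible. We fix a small $\epsilon>0$, and then a much smaller $\epsilon_1>0$.

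*Step 1: Localization.* Work with either measure. Let $G(\eta,r)$ consist of the points of $\mathcal A$ at which $p\cdot\eta$ is within $r$ of its maximum. Consider the Lipschitz contour

$$y=\eta+i\xi(\eta),\qquad \xi(\eta)=c\,\chi(\eta)\int_{r_1}^{r_1+1}b^{G(\eta,r)}dr . \tag{7}$$

Here $r_1$ is a large constant. The cutoff $\chi$ takes values in $[0,1]$, vanishes on a large fixed ball, and equals one outside a larger ball.

For $0\le s\le1$, the terms of $M(\eta+is\xi)$ that come from $G(\eta,r_1)$ have a common phase. Wherever $\chi\ne0$, they outweigh all other terms. Hence $|M|\ge C^{-1}\max_{p\in\mathcal A}e^{p\cdot\eta}$ throughout this deformation, and Cauchy's theorem moves the integral defining $L$ to (7). The Jacobian is polynomially bounded in $c$.

If $\eta/c\to\hat\eta$, then eventually $G(\eta,r_1+1)\subset G(\hat\eta)$. Consequently,

$$\limsup c^{-2}\log|\phi(y-x)|\le\Phi(\hat\eta).$$

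Up to a negligible error, we need only keep, for each leading face, the piece $\mathcal U_G$ on which $\|\eta^G-ca^G\|\le\epsilon c$ and $\|\eta_G\|\le\epsilon c$. This piece is the product of a ball in $V_G^\perp+icb^G$ and part of a contour $\mathcal C\subset V_G+iV_G$. We define $\mathcal C$ over all of $V_G$ by projecting (7), with $\chi=1$ and with $G$ in place of $\mathcal A$.

Let $M_G$ be the part of $M$ due to $G$, and put

$$L^\flat(x)=\sum_{G\text{ leading}}\int_{\mathcal U_G}\phi(y-x)\log M_G(y)\,dy .$$

This function is the same for $P$ and $\beta$. Label $G=\{p_0,\dots,p_d\}$, and set

$$N(w)=\sum_{j=0}^d\frac{\mu_j}{\mu_0}e^{(p_j-p_0)\cdot w},\qquad T_{m,q}=\int_{\mathcal U_G}\phi(y-x)\,e^{q\cdot y}N(y_G)^{-m}dy .$$

All support points outside $G$ satisfy $(p-p_0)\cdot a^G\le-\kappa_0$ for some $\kappa_0>0$. Thus $|M/M_G-1|\le e^{-\kappa_0c/2}$ on $\mathcal U_G$. Expanding the logarithm gives

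$$L\simeq L^\flat+\sum_G\sum_{1\le m\le\epsilon_1c}\int T_{m,q}\,d\varpi_{G,m}(q). \tag{8}$$

The signed measure $\varpi_{G,m}$ has total variation at most $C^m$. On its support, $\|q\|\le Cm$ and $q\cdot a^G\le-\kappa_0m$.

*Step 2: Mellin–Barnes form.* Write $z\in V_G+iV_G$ as $z=\sum_{j\ge1}k_j(p_j-p_0)$, and put $k_0=1-\sum_{j\ge1}k_j$. Let $\lambda_j$ be the linear part of $k_j$. Let $z^\circ$ be the point where all $k_j$ equal $1/(d+1)$. For real $w$, the classical Mellin–Barnes formula reads

$$N(w)^{-m}=\int_{\operatorname{Re}z=z^\circ}e^{-z\cdot w}\,\Pi_m(z)\,\mathcal G(z)\,dk,$$

where $dk=\prod_{j\ge1}dk_j/(2\pi i)$ and

$$\Pi_m=\binom{k_0+m-2}{m-1},\qquad \mathcal G=\prod_{j=0}^d\Gamma(k_j)(\mu_j/\mu_0)^{-k_j}.$$

Put $z_0=c(a_G+ib_G)$. Integrating over the disc $z=z^\circ+z_0+i\theta$, with $\theta\in V_G$ and $\|\theta\|\le\epsilon c$, define

$$I[A]=I_{G,p_0}[A]=\int e^{z\cdot z/2-z\cdot x}A(z)\,\mathcal G(z)\,dk .$$

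We claim that, uniformly over the terms of (8), and also for $m=1$, $q=0$,

$$T_{m,q}\simeq I\left[e^{q\cdot(x-z)+q\cdot q/2}\,\Pi_m\right]. \tag{9}$$

We need the following fact. Suppose that $\eta\in V_G$, that the points of $G'\subset G$ maximize $p\cdot\eta$ over $G$, and that $b_{G'}=b_G$. Then

$$a\cdot\eta\le0, \tag{10}$$

since otherwise $\Phi(a^G+s\eta)>\Phi^*$ for small $s>0$. Taking $\eta=-\nabla k_j$ shows that

$$\lambda_j(b_G)=0\ \Longrightarrow\ \lambda_j(a_G)\ge0. \tag{11}$$

Put $t_\tau=x_G+q_G+c(\tau-1)a_G$, and define

$$F_1(\tau)=(2\pi)^{-d/2}\int_{\mathcal C,\ \|\operatorname{Re}w\|\le\epsilon c}e^{t_\tau\cdot w-w\cdot w/2}N(w)^{-m}dw,$$

$$F_2(\tau)=\int e^{(z-t_\tau)\cdot(z-t_\tau)/2}\,\Pi_m\,\mathcal G\,dk .$$

In $F_2$ the disc is translated by $c(\tau-1)a_G$. Choose $\tau_0>0$ much smaller than $\epsilon$. By (11), both functions are holomorphic in a thin complex neighborhood of $[\tau_0,1]$.

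We next bound them there. On $\mathcal C$ we have $|N|^{-m}\le C^m$. Write $w=c(\eta+i\xi)$, so that $\xi$ is an average of vectors $\xi'=b_G-b_{G'}$, each satisfying $b\cdot\xi'=\|\xi'\|^2$. By convexity in $\xi$, the real part of the exponent in $F_1$, divided by $c^2$, is at most the largest of the values

$$(\operatorname{Re}\tau)\,a\cdot\eta-\tfrac12\|\eta\|^2-\tfrac12\|\xi'\|^2+|\operatorname{Im}\tau|\,\|a\|\,\|\xi'\|, \tag{12}$$

plus $(C\epsilon_1+o(1))(1+\|\eta\|)$.

If $\xi'\neq0$, the last two terms of (12) are together below a fixed negative constant. If $\xi'=0$, then $\eta$ is within $O(1/c)$ of a vector to which (10) applies. So (12) is at most $-\|\eta\|^2/4+o(1)$ when $\|\eta\|\le\epsilon$. The same bound holds for all $\eta$ when $\tau\in[\tau_0,2\tau_0]$. It follows that $|F_1|\le e^{C\epsilon_1c^2}$, and Stirling's formula gives the same bound for $F_2$.

Now let $\tau\in[\tau_0,2\tau_0]$. Each of the following operations costs $O(e^{-\epsilon^2c^2/5})$:

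- Extend $F_1$ to all of $\mathcal C$. It then equals the integral over $V_G$, and hence the integral of the integrand of $F_2$ over $\operatorname{Re}z=z^\circ$.
- Truncate that integral to $\|\operatorname{Im}z-cb_G\|\le\epsilon c$.
- Translate the resulting disc by $c\tau a_G$. By (11), no pole is crossed.

Thus $F_1-F_2=O(e^{-\epsilon^2c^2/5})$ on this interval. By the two-constants theorem, $F_1(1)-F_2(1)=O(e^{-\epsilon'c^2})$, with $\epsilon'>0$ independent of small $\epsilon_1$. Multiplying by $e^{-x_G\cdot x_G/2}$ and evaluating the Gaussian integral over $V_G^\perp$ proves (9).

*Step 3: Residues.* Every amplitude $A$ used below is entire and bounded by $e^{C\epsilon_1c(c+\|z\|)}$. Let $J_0=\{j:\lambda_j(z_0)=0\}$.

By (11), the product of the Gamma factors with $j\notin J_0$ is holomorphic and at most $e^{Cc\log c}$ on $\|z-z_0\|\le4\epsilon c$. Its Taylor polynomial of degree $\lfloor\epsilon^2c^2\rfloor$ approximates it within $e^{-\epsilon^2c^2/2}$ on the ball of half that radius. Everywhere, this polynomial is at most $\exp(Cc\log c+\|z-z_0\|^2/32)$.

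On vertical contours with real part $ca_G+o(c)$, we may therefore pass at negligible cost between truncated integrals with these Gamma factors and complete integrals with the polynomial. We shift contours in the latter form. The only poles are then at $k_j=0,-1,\dots$ for $j\in J_0$.

For $J\subset J_0$ with $|J|\le d$, and for nonnegative integers $l=(l_j)_{j\in J}$, consider the flat $\{k_j=-l_j,\ j\in J\}$. Given $v\in V_G$, let $v_{J,l}$ be its orthogonal projection on the real flat, and write

$$v_{J,l}-v=\sum_{j\in J}t_j\nabla k_j .$$

Call $(J,l)$ *present* if every $t_j>0$. Let $I_{J,l}[A]$ be the integral over the part of the flat where $\operatorname{Re}z=v_{J,l}$, with $\Gamma(k_j)$ replaced by its residue $(-1)^{l_j}/l_j!$ for $j\in J$. For generic $v=ca_G+o(c)$, we claim that

$$I[A]\simeq\sum_{(J,l)\text{ present}}I_{J,l}[A]. \tag{13}$$

Put $v^\circ=z^\circ+ca_G$. Every present pair satisfies

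$$(v_{J,l}-v)\cdot(v^\circ-v_{J,l})=\sum_{j\in J}t_j\left(\tfrac1{d+1}+l_j\right)\ge0 .$$

So there are at most $c^C$ terms, all with $v_{J,l}=ca_G+o(c)$. At $v=v^\circ$, only $J=\emptyset$ is present, and (13) holds.

Now move $v$ along a generic path. A term changes only when some $k_i(v_{J,l})$ crosses a pole $-l_i$, and it loses the corresponding residue when $k_i$ decreases. At that moment the multiplier $t_i$ of the flat indexed by $J\cup\{i\}$ becomes positive, while its other multipliers are those of $(J,l)$. The new term restores the lost residue, which proves (13).

Choose $v$ within distance one of $\operatorname{Re}x_G$, so that all contours stay at distance at least $c^{-C}$ from their remaining poles. This is possible because only polynomially many hyperplanes must be avoided. Put $\tilde x=v+i\operatorname{Im}x_G$ and

$$W(z)=\operatorname{Re}(z\cdot z/2-z\cdot\tilde x),\qquad H(z)=\Big|e^{z\cdot(\tilde x-x)}\prod_jk_j^{k_j}e^{-k_j}(\mu_j/\mu_0)^{-k_j}\Big|,$$

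using principal powers. By the Stirling and reflection formulas, each truncated integrand is at most $c^Ce^WH|A|$. Moreover, for $\|z\|,\|z'\|\le Cc$,

$$|\log H(z)-\log H(z')|\le C(1+\|z-z'\|)\log c. \tag{14}$$

For each present $(J,0)$, let $z_J$ be the orthogonal projection of $\tilde x$ on its complex flat, and set $E_J=e^{W(z_J)}H(z_J)$. Then $z_J=x_G+o(c)$ and $E_J=e^{\Phi^*c^2+o(c^2)}$.

If $(J,l)$ is present, then $v_{J,l}$ is the projection of $v$ on the convex set $\{k_j\ge-l_j,\ j\in J\}$. Project $v$ on the smaller set $\{k_j\ge0,\ j\in J\}$, and let $J'\subset J$ index the positive multipliers. Then $(J',0)$ is present. Use the projection inequality for the real parts and Pythagoras' theorem for the imaginary parts. On the contour of $I_{J,l}$, this gives

$$W(z)\le W(z_{J'})-\tfrac12\|z-z_{J'}\|^2.$$

By (14), the integrand is thus at most

$$e^{C\log^2c}\,E_{J'}\,|A(z)|\,e^{-\|z-z_{J'}\|^2/3}. \tag{15}$$

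Here $\|z-z_{J'}\|\ge\max_jl_j/C$, and $J'=J$ if $l=0$.

Let $\mathcal E$ be the largest $E_J$, over all leading faces and all choices of $p_0$.

*Step 4: Upper bound.* Apply (15) to (9). We have

$$\operatorname{Re}\,q\cdot(x-z)\le-\kappa_0mc+o(mc)+Cm\|z-z_{J'}\|,\qquad|\Pi_m|\le(Cc)^m .$$

Up to a negligible error, the right side of (9) is therefore at most $\mathcal E\exp(-\kappa_0mc+o(mc)+Cm^2)$. A derivative in $x$ inserts a coordinate of $q-z$, so $O(\sqrt c)$ derivatives cost $e^{o(c)}$. Summing in (8) gives, for both measures and any fixed $C$,

$$|L-L^\flat|_{C\sqrt c}(x)\le e^{-\kappa_0c/3}\,\mathcal E. \tag{16}$$

*Step 5: Lower bound.* Integration by parts and (9) give

$$\nabla L^\flat\simeq\sum_G\sum_{p\in G}p\,I_{G,p}[1].$$

Choose $(G,p_0)$ attaining $\mathcal E$. By linear independence, there is a vector $e$ with $e\cdot p_0=1$ that is orthogonal to the other points of $G$. A polynomial in $-\nabla$ acts on each $I[1]$ by inserting that polynomial as the amplitude. We construct a polynomial that isolates a single term.

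For each other leading face $G'$, choose $e_{G'}$ with $|e_{G'}\cdot((x_0)_G-(x_0)_{G'})|=1$. With $D=\lfloor\sqrt c\rfloor$, put

$$A(z)=\prod_{G'\ne G}\big(e_{G'}\cdot(z-x_{G'})/c\big)^D .$$

On $\|z-x_G\|\le2\epsilon c$, this polynomial has no zeros and $\|\nabla\log A\|\le1$. Among the present pairs $(J,0)$ for $(G,p_0)$, choose $J_*$ maximizing $E_J|A(z_J)|e^{-|J|c^{1/4}}$. Put $z_*=z_{J_*}$ and $E_*=E_{J_*}|A(z_*)|$. Then $E_*\ge e^{-o(D)}\mathcal E$.

Let $R=\lfloor c^{1/5}\rfloor$. Let $B$ be the product of the factors $(k_j+l)/c$ over $j\in J_0$ and $0\le l\le R$, omitting those with $j\in J_*$ and $l=0$. Extend $B$ to $\mathbb C^n$ by projection. Apply $(AB)(-\nabla)$ to $e\cdot\nabla L^\flat$. Apart from the main term $I_{J_*,0}[AB]$, the surviving terms are bounded by (15) as follows:

- Terms from other faces total at most $(o(1))^D\mathcal E$.
- Terms with some $l_j>R$ total at most $E_*e^{-R^2/C}$.
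- Terms with $l=0$ and $J\subsetneq J_*$ total at most $E_*e^{-c^{1/4}/2}$.

In the main term, $B$ replaces $\Gamma(k_j)$ by $c^{-R-1}\Gamma(k_j+R+1)$ for $j\in J_0\setminus J_*$. We claim that each $k_j(z_*)+R+1$ is at distance at least $R/C$ from $(-\infty,0]$.

Otherwise $\operatorname{Re}k_j(z_*)\le-R/2$ and $|\operatorname{Im}k_j(z_*)|\le\delta R$, with $\delta$ as small as we please. Project $v$ on $\{k_i\ge0,\ i\in J_*\cup\{j\}\}$ to obtain a present pair $(J',0)$. The real part moves by at least $R/C$. Imposing $\lambda_j=0$ moves the imaginary part by at most $C\delta R$. The two projection arguments of Step 3 now give

$$W(z_{J'})-W(z_*)\ge\tfrac14\|z_{J'}-z_*\|^2-C\delta^2R^2 .$$

Since $R^2\gg c^{1/4}$, this and (14) contradict the choice of $J_*$. The claim follows.

Write the main integrand as $e^{z\cdot z/2-z\cdot\tilde x}U(z)$. The point $z_*$ is the critical point of the quadratic exponent on the flat. By the claim, $\log U$ is holomorphic on a ball of radius $R/C$ about $z_*$, with gradient $O(\log c)$ and Hessian $O(R^{-1}\log c)$.

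Restrict the integral to distance $\log^2c$ from $z_*$, controlling the tail by this gradient bound inside the ball and by (15) outside it. Then translate the contour within the flat by $-\nabla\log U(z_*)$. The result is a Gaussian integral with relative error $o(1)$. By (14),

$$|I_{J_*,0}[AB]|\ge e^{W(z_*)-C\log^2c}|U(z_*)|\ge E_*e^{-CR\log c}.$$

As $R\log c\ll c^{1/4}$, this term dominates all the others. The polynomial $AB$ has degree $O(D)$ and coefficients bounded by $C^D$. Hence

$$|L^\flat|_{C\sqrt c}(x)\ge e^{-O(\sqrt c)}\mathcal E .$$

By (16), the same holds for $L_\beta$, so $\mathcal E\le e^{o(c)}(1+|g_\beta|_{C\sqrt c}(x))$. Applying (16) to both measures proves (6). ∎

### C. Directions That No Analytic Curve Can Avoid

Let $\Omega=\{s\neq0:|\arg s|<\pi/4\}$. Define the continuous function $\rho$ by $\rho(s)=\operatorname{Re}s^2$ on $\Omega$ and $\rho(s)=0$ elsewhere.

**Lemma 2.** *Let $\nu_0,\dots,\nu_k$ be real unit vectors, with $\nu_1,\dots,\nu_k$ positively spanning $\mathbb R^n$. There is a compact set*

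$$\mathsf W\subset\mathsf O=\Big\{x\in\mathbb C^n:\ \max_{j\ge1}\rho(\nu_j\cdot x)>\rho(\nu_0\cdot x)\Big\}$$

*such that every closed analytic subset of $\mathbb C^n$ of positive dimension meets $c\mathsf W$ for arbitrarily large $c$.*

*Proof:* Suppose not. Exhaust $\mathsf O$ by compact sets and rescale irreducible counterexamples. A subsequence converges to a closed set $Y$ that contains $0$ and misses $\mathsf O$. The maximum principle on analytic sets passes to this limit. That is, if $\mathsf V$ is bounded and open and $\psi$ is pluriharmonic near $Y\cap\overline{\mathsf V}$, then $\psi\le\max_{Y\cap\partial\mathsf V}\psi$ on $Y\cap\mathsf V$.

Put $s_j=\nu_j\cdot x$. On $Y'=Y\cap\{s_0\notin\overline\Omega\}$, no $s_j$ lies in $\Omega$. Wherever this is so, the homogeneous function $\sum_{j\ge1}\operatorname{Re}(-s_j)^{2/3}$ is nonnegative. It vanishes only if every $s_j$, $j\ge1$, lies in $\partial\Omega$. Positive spanning then forces $\operatorname{Re}x=0$, and hence $x=0$.

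It follows that $\zeta=\sum_{j\ge1}(1-s_j)^{2/3}$ has real part and modulus comparable to $(1+\|x\|)^{2/3}$ on $Y'$. For some $\lambda>1$, therefore,

$$\operatorname{Re}\zeta^\lambda\ge(1+\|x\|)^{2\lambda/3}/C.$$

Apply the maximum principle to $\operatorname{Re}((-s_0)^{2/3}-\delta\zeta^\lambda)$ on the part of $Y'$ where $\operatorname{Re}(-s_0)^{2/3}>\delta$. This function tends to $-\infty$ at infinity, so it is at most $\delta$. Letting $\delta\to0$ shows that $Y'$ is empty.

Thus $s_0\in\overline\Omega$ on $Y$. Where $\operatorname{Re}s_0\le1$ we have $\rho(s_j)\le1$, so each $s_j$ stays away from $2$. For large $K$, the function

$$-K\operatorname{Re}s_0-\sum_{j\ge1}\log|s_j-2|$$

is then larger at $0$ than at the points of $Y$ on the boundary of $\{\operatorname{Re}s_0<1,\ \|x\|<K\}$. This contradicts the maximum principle. ∎

## IV. Structure of the Optimal Input

Let $n\ge2$. Let $\mathsf S$ be a convex body with $C^\infty$ boundary, outer unit normal $\nu$, and optimal measure $P^\star$. For a small function $h$ on $\partial\mathsf S$, let $\mathsf S_h$ be the compact region bounded by $\{\omega+h(\omega)\nu(\omega):\omega\in\partial\mathsf S\}$.

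### A. Admissible Measures

By (2), $\nu\cdot\nabla g_{P^\star}>0$ on $\partial\mathsf S$, unless $P^\star$ lies in a tangent hyperplane. In that case $g_{P^\star}$ would increase strictly with the distance from the hyperplane. It would then be positive along the inward normal at a support point, contrary to (3).

Use coordinates $\omega+r\nu(\omega)$, and call $r$ the *height*. Fix a small $r_0>0$, and let $\mathsf S_0$ be the complement of $\{r>-r_0\}$. From now on, all measures are close to $P^\star$ and have no mass above height $r_0$.

For such a measure $P$, we have $g_P<0$ at height $-r_0$ and $\partial_rg_P>0$ for $r\ge-r_0$. These facts follow from continuity for $r\le r_0$, and from (2) for $r>r_0$. Since $g_P\to\infty$, its zero set outside $\mathsf S_0$ is a connected real-analytic hypersurface

$$\mathsf M_P=\{r=\gamma_P(\omega)\}.$$

The function $\gamma_P$ depends continuously on $P$ in $C^\infty$, and $\gamma_\star=\gamma_{P^\star}\ge0$.

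Call $P=\sum_iw_i\delta_{p_i}+\pi$ *admissible* if the $p_i$ lie outside $\mathsf S_0$, every $w_i>0$, the measure $\pi$ lives on $\mathsf S_0$, and $P$ is optimal for $\mathsf S_0\cup\{p_i\}$. We call the $p_i$ its *outer atoms*. They lie on $\mathsf M_P$.

Since $\nabla g_P=0$ on $\operatorname{supp}\pi$, (2) shows that the outer atoms generate the convex hull of $\operatorname{supp}P$. If this hull is full-dimensional, then $P$ is polytopal.

Lemma 1 permits three operations.

1. *Starting.* Optimize over $\mathsf S_0$ together with a fine finite net in $\partial\mathsf S$, and discard the uncharged points. This gives admissible measures arbitrarily close to $P^\star$.
2. *Moving.* Move the outer atoms slightly and optimize again. Their weights remain positive.
3. *Adding.* Given finitely many new points of $\mathsf M_P$ near $\partial\mathsf S$, place a source of tiny fixed weight on the normal line through each. Let the heights range over a small cube around the given heights. Optimize over $\mathsf S_0\cup\{p_i\}$, and map the heights to those of the resulting zero surface. For tiny weights this maps the cube continuously into itself. A Brouwer fixed point gives an admissible measure close to $P$, with new outer atoms close to the given points.

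### B. Steering the Weights

Proposition 1 requires generic weights, whereas the weights of an admissible measure are determined by its positions. The next lemma frees them.

**Lemma 3.** *Let $P^\circ$ be admissible with outer atoms $p_1,\dots,p_N$. Let $\mathsf B$ be a small open ball near $\partial\mathsf S$ that meets $\mathsf M_{P^\circ}$. Consider the admissible measures, in any given neighborhood of $P^\circ$, whose outer atoms are $p_1,\dots,p_N$ together with points of $\mathsf B$. Their weight vectors $(w_1,\dots,w_N)$ form a set with nonempty interior.*

*Proof:* Take the Hilbert space of square-integrable holomorphic functions on a large ball in $\mathbb C^n$ containing $\mathsf M_{P^\circ}$. Let $\|\sigma\|_*$ be the norm of a signed measure as a functional on this space.

We first prove a stability estimate. Let $P_l=\sigma_l+Q_l$, $l=1,2$, be positive measures satisfying (3) on $\mathsf T=\mathsf S_0\cup\{p_i\}$. Here the $Q_l$ are close to $P^\circ$, and the small sources $\sigma_l$ may be signed. We claim that

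$$|Q_1(\{p_i\})-Q_2(\{p_i\})|\le C\|\sigma_1-\sigma_2\|_* . \tag{17}$$

By (3),

$$\mathcal J:=\int(f_1-f_2)\log\frac{f_1}{f_2}=\int(g_2-g_1)\,d(P_1-P_2)\le\int(g_2-g_1)\,d(\sigma_1-\sigma_2).$$

The integrand defining $\mathcal J$ dominates both $\min(f_1,f_2)\log^2(f_1/f_2)$ and $(f_1-f_2)^2/(f_1+f_2)$. Also, $|\log(f_l/\phi)|\le C(1+\|y\|)$. The Cauchy–Schwarz inequality therefore gives $|g_1-g_2|\le C\sqrt{\mathcal J}$ on bounded subsets of $\mathbb C^n$. Hence $\sqrt{\mathcal J}\le C\|\sigma_1-\sigma_2\|_*$.

Choose a polynomial $q$ with $q(p_j)=\delta_{ij}$, and put $\psi=q\,e\cdot\nabla g_1$, where $e=\nabla g_{P^\circ}(p_i)\ne0$. Gaussian integration by parts writes $\psi=\phi*u$, with $u$ of uniformly polynomial growth. It follows that

$$\Big|\int\psi\,d(P_1-P_2)\Big|\le C\sqrt{\mathcal J}.$$

Within $\mathsf S_0$, the function $\psi$ vanishes on $\operatorname{supp}Q_1$. It is $O(\sqrt{\mathcal J})$ on $\operatorname{supp}Q_2$, because $\nabla g_2=0$ there. Since $\psi(p_i)$ is bounded away from zero, (17) follows.

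A holomorphic function that vanishes on $\mathsf M_{P^\circ}\cap\mathsf B$ vanishes on the whole connected hypersurface, and in particular at each $p_i$. By Hilbert space duality, for any $\theta>0$ there are finitely supported signed measures $\tau_i$ on $\mathsf M_{P^\circ}\cap\mathsf B$, avoiding the old atoms, such that $\|\tau_i-\delta_{p_i}\|_*\le\theta$.

For $\alpha\in[-\delta,\delta]^N$, define the positive source

$$\sigma(\alpha)=\sum_i\big(2\delta|\tau_i|+\alpha_i\tau_i\big).$$

Let $\sigma(\alpha,r)$ be obtained by moving its atoms along their normal lines to heights $r$. For $r$ in a small cube about the original heights, independent of $\delta$,

$$\Big\|\sigma(\alpha,r)-\sigma(0)-\sum_i\alpha_i\delta_{p_i}\Big\|_*\le2N\theta\delta .$$

Let $w(\alpha,r)$ and $\bar w$ be the weights at the $p_i$ produced by the sources $\sigma(\alpha,r)$ and $\sigma(0)$. The source $\sigma(0)+\sum\alpha_i\delta_{p_i}$ produces exactly $\bar w-\alpha$. For small $\theta$, (17) therefore gives

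$$\|w(\alpha,r)-\bar w+\alpha\|_\infty\le\delta/2.$$

Fix any $w$ with $\|w-\bar w\|_\infty\le\delta/2$. Map $\alpha$ to $\alpha+w(\alpha,r)-w$, and map $r$ to the heights of the resulting zero surface. For small $\delta$, this is a continuous self-map of the product of the two cubes. A Brouwer fixed point gives an admissible measure with weights $w$. ∎

### C. Bounded Input: General Case

**Theorem 2.** *Let $n\ge2$, and let $\mathsf S\subset\mathbb R^n$ be a convex body with $C^\infty$ boundary. There are functions $h_k\in C^\infty(\partial\mathsf S)$, bounded in $C^2$ and tending to zero in $C^1$, with the following properties:*

- *the capacity-achieving input for $\mathsf S_{h_k}$ has finite support;*
- *the same holds for $\mathsf S_h$, for every $h$ in some $C^2$ neighborhood of $h_k$; and*
- *if $g_{P^\star}$ vanishes on all of $\partial\mathsf S$, then $h_k\to0$ in $C^\infty$.*

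*Proof:* We construct an admissible $P$, arbitrarily close to $P^\star$ and with outer atoms arbitrarily close to $\partial\mathsf S$, for which $\operatorname{Sing}(P)$ is discrete. We then fit a boundary to it.

*Step 1: Choice of directions.* By the three operations, start with an admissible measure whose outer atoms have a full-dimensional hull $\mathsf K$. Let $\nu_1,\nu_2,\dots$ be the outer unit facet normals of $\mathsf K$. Choose an outer atom $p_0$, and let $\nu_0$ be the unit vector along $\nabla g(p_0)$. Take $\mathsf W$ from Lemma 2.

For any polytopal measure and any $x_0$, a facet with outer unit normal $\nu'$ gives

$$2(\Phi^*-\Phi(0))\ge\rho(\nu'\cdot x_0).$$

On the other hand, a nonzero maximizer $a^G$ with direction $\hat\eta$ satisfies

$$2(\Phi^*-\Phi(0))=\|a^G\|^2-\|b^G\|^2\le\rho(\hat\eta\cdot x_0).$$

Every polytope close to $\mathsf K$ has a facet normal close to each $\nu_j$, $j\ge1$, because surface area measures are weakly continuous. By compactness of $\mathsf W$, there is thus a $\delta>0$ with the following property.

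(∗) If the hull is within $\delta$ of $\mathsf K$ and $x_0\in\mathsf W$, then every maximizer of $\Phi$ is nonzero, and its direction is farther than $\delta$ from $\nu_0$.

*Step 2: Choice of the measure.* Let $e_1,\dots,e_{n-1}$ be an orthonormal basis of $\nu_0^\perp$. For small $\epsilon$, add outer atoms at points $p_0\pm\epsilon e_j+O(\epsilon^2)$. Then move all outer atoms by much less than $\epsilon^2$, to positions $p_1,\dots,p_N$ such that:

- any $n+1$ of them are affinely independent, and any $n$ are linearly independent; and
- almost every choice of weights at these positions satisfies (4).

The second condition can be met by Proposition 1 and Fubini's theorem.

Apply Lemma 3, with $\mathsf B$ the ball of radius $\epsilon^2$ about $p_0$. We obtain an admissible $P$ whose restriction $\beta$ to $\{p_1,\dots,p_N\}$ satisfies (4). Its remaining outer atoms lie in $\mathsf B$.

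Suppose that a unit vector $\eta$ and a point $p\in\mathsf B$ satisfy $p\cdot\eta\ge\max_ip_i\cdot\eta$. The surrounding atoms force $|e_j\cdot\eta|\le C\epsilon$. By (2), $\mathsf K$ contains $p_0-t\nu_0$ for some fixed $t>0$, which forces $\nu_0\cdot\eta\ge-C\epsilon$. Thus $\|\eta-\nu_0\|<\delta$.

Consequently, $P$ and $\beta$ have the same sets $G(\eta)$ in all directions farther than $\delta$ from $\nu_0$. By (∗), Theorem 1 applies to them at every $x_0\in\mathsf W$. If $x/c\to x_0\in\mathsf W$, then (4) and (6) eventually give

$$|g_P|_1(x)\ge\left(1-e^{-\kappa c}\|x\|^{C\sqrt c}\right)|g_\beta|_1(x)>0 .$$

By compactness, $\operatorname{Sing}(P)$ misses $c\mathsf W$ for all large $c$. By Lemma 2, it is discrete. Since it contains the part of the support in $\mathsf S_0$, the measure $P$ has finite support.

*Step 3: Choice of the boundary.* Let $\omega_i\in\partial\mathsf S$ be the feet of all the outer atoms of $P$. Choose $t>\max_i\gamma_\star(\omega_i)$. We may let $t\to0$ as $P\to P^\star$ and the outer atoms approach $\partial\mathsf S$.

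Fix a smooth function $\psi$ on $[0,\infty)$ with $0\le\psi(s)\le s$, equal to $s$ for $s\le1$ and to zero for $s\ge2$. With $t'>0$ sufficiently small, set

$$h=\gamma_P-\gamma_\star+t\,\psi(\gamma_\star/t)-t'\prod_i\|\omega-\omega_i\|^2 .$$

Then $\gamma_P-h\ge0$, and its only zeros are nondegenerate minima at the $\omega_i$. By (3), $P$ is optimal for $\mathsf S_h$.

Since $\gamma_\star\ge0$, we have $\|\nabla\gamma_\star\|^2\le C\gamma_\star$. Hence $t\psi(\gamma_\star/t)$ is bounded in $C^2$ and tends to zero in $C^1$. This term vanishes identically if $\gamma_\star\equiv0$. The rest of $h$ tends to zero in $C^\infty$. This proves the first and third assertions.

*Step 4: Stability.* Let $\tilde h\to h$ in $C^2$. The corresponding optimal measures $\tilde P$ converge to $P$, so $g_{\tilde P}\to g_P$ locally uniformly on $\mathbb C^n$.

Boundary support points of $\tilde P$ approach the outer atoms of $P$. Near each of these, the restriction of $g_{\tilde P}$ to the boundary is strictly concave in a fixed chart. It therefore has at most one maximum there.

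Interior support points approach the finite set $\operatorname{Sing}(P)\cap\mathsf S_h$. Surround each point of this set by a small complex ball whose boundary misses $\operatorname{Sing}(P)$. Eventually that boundary also misses $\operatorname{Sing}(\tilde P)$. The part of $\operatorname{Sing}(\tilde P)$ inside the ball is then a compact analytic set, and so is finite. ∎

### D. Bounded Input: The Ball

**Corollary 1.** *For every $n\ge2$ and every radius, each $C^\infty$ neighborhood of the ball contains a nonempty open set of smooth strictly convex bodies whose capacity-achieving inputs have finite support.*

*Proof:* By uniqueness, $P^\star$ is spherically symmetric. By (2), its outermost sphere cannot consist of critical points of $g_{P^\star}$, so that sphere is $\partial\mathsf S$. Thus $g_{P^\star}=0$ on $\partial\mathsf S$, and Theorem 2 gives $h_k\to0$ in $C^\infty$. Every sufficiently $C^2$-small perturbation of a ball is strictly convex. ∎

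## V. Conclusion

For problem (1), constraints with a stably finite optimal input accumulate at every smooth convex body, whatever its dimension and size. In particular, the continuous shells of the ball can all be removed by arbitrarily small smooth convex perturbations.

The results do not decide finiteness for a prescribed ellipsoid or polytope, and they do not cover the MMSE at a single fixed SNR. For a general body, it remains open whether the perturbations can be taken convex and $C^\infty$-small. In the present proof, the restriction comes from the extra boundary atoms used to steer the weights.
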